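\documentclass[final]{siamltex}
\usepackage{amsmath,amsfonts}
\newcommand{\tr}{^{\sf T}}
\newcommand{\C}[1]{{\cal #1}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\tl}{\tilde{\lambda}}
\newcommand{\bl}{\bar{\lambda}}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\title{Optimal penalty sequences for an inexact ADMM applied to separable convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
On strongly convex problems, an inexact alternating direction method of multipliers (I-ADMM) is known to converge at rate $\C{O}(1/k^2)$ when its penalty grows linearly, and to converge linearly under an error bound when its penalty is constant. We study what a single penalty sequence can achieve. A rule that raises the penalty only when progress stalls gives the $\C{O}(1/k^2)$ rate at every iterate. The same rule needs $\C{O}(\sqrt{\kappa}\log(1/\epsilon))$ iterations when an error bound holds with unknown condition number $\kappa$. This is the optimal order in $\kappa$, and it is reached without restarts or outer momentum, and without smoothness, rank conditions, or unique multipliers. For penalty sequences fixed in advance, the attainable linear rates are characterized by an integrability condition, which the optimal rate just fails.
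\end{abstract}

\section{Introduction}
Our subject is the choice of the penalty when the alternating direction method of multipliers (ADMM) \cite{GM76} is applied to
\begin{equation}\label{Prob}
\min\; g(v)+\Phi(x)\quad\mbox{subject to}\quad Bv+Ax=b,
\end{equation}
where all spaces are finite dimensional and
\[
\Phi(x)=\sum_{i=1}^m f_i(x_i)+h_i(x_i),\qquad Ax=\sum_{i=1}^m A_ix_i .
\]
The functions $g$ and $h_i$ are proper, closed, and convex. Each $f_i$ is convex with a $\zeta$-Lipschitz gradient, $\zeta>0$, and $\Phi$ is strongly convex with modulus $\mu>0$. The block $v$ need not be strongly convex, and it may be absent. Examples include strongly convex quadratic programs with inequality constraints, and total variation reconstruction with an injective imaging operator.

Suppose that (\ref{Prob}) has a solution $(v^*,x^*)$ with a Lagrange multiplier, and let $\Phi^*$ be the optimal value. The Lagrangian and the dual gap are
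\[
\C{L}(v,x,\lambda)=g(v)+\Phi(x)+\langle\lambda,Bv+Ax-b\rangle,\qquad
d(\lambda)=\Phi^*-\inf_{v,x}\C{L}(v,x,\lambda).
\]
The multipliers form the set $\Lambda^*=\{\lambda:d(\lambda)=0\}$. By an error bound we mean a local estimate $d(\lambda)\ge(\nu/2)\,\dist(\lambda,\Lambda^*)^2$ with $\nu>0$. The associated condition number is $\kappa=\|P\|/(\mu\nu)$, where the matrix $P$ is determined by the algorithm. For the classical ADMM, $\|P\|=\|A\|^2$.

Hager and Zhang \cite{HZ20} introduced an inexact ADMM (I-ADMM) for (\ref{Prob}) without the block $v$. It combines an accelerated gradient inner loop with the back substitution of \cite{HTY12}. They prove an $\C{O}(1/k^2)$ rate when the penalty $\rho_k$ grows linearly in $k$, and linear convergence under an error bound when the penalty is constant. These two choices are incompatible. As we show in Section~\ref{fixed}, the first loses linear convergence and the second loses the uniform $\C{O}(1/k^2)$ bound. A user seldom knows whether an error bound holds, and almost never knows $\nu$. It is therefore natural to ask whether one penalty sequence can give both rates, and how fast the linear rate can be.

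The same division runs through the literature. Parameters that grow linearly yield $\C{O}(1/k^2)$ rates in \cite{CP11,TZ20,Xu17}. Linear convergence with a constant penalty is derived from error bounds in \cite{DLY26,HSZ18,YH16}. In these analyses, the number of iterations per digit is quadratic in the error bound constant, which corresponds to order $\kappa$ here. The order $\sqrt\kappa$ is known for a tuned penalty under additional smoothness and rank conditions that make the dual strongly concave \cite{DY16,GTSJ15,GB17}. Adaptive penalties go back to \cite{HYW00}. Recent work treats penalties confined to a fixed interval \cite{Online26}, and rates tied to the identification of the active constraints \cite{PerCon26,ZJ26}. Under an error bound alone, accelerated rates have been obtained by other methods, which restart an accelerated or averaged iteration \cite{AHLL23,F23,FQ19,NNG19,RA20} or use tuned momentum \cite{ADLR24}. To our knowledge, they have not been established for the ADMM iteration itself.

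We show that the penalty alone is enough. The results below hold for I-ADMM with any fixed number of inner steps, and also for the classical two-block ADMM.
\begin{enumerate}
\item With a suitable constant penalty, $\C{O}(\sqrt\kappa\log(1/\epsilon))$ iterations reduce the error by the factor $\epsilon$ (Theorem~\ref{thm-const}).
\item A nondecreasing adaptive penalty, which does not use $\nu$, attains the same bound. It also gives the $\C{O}(1/k^2)$ rate when no error bound holds, and the rate $\C{O}(k^{-2p/(p-2)})$ under a H\"older error bound of unknown order $p>2$. No logarithmic factor is lost in any of these rates (Theorems~\ref{thm-sub} and~\ref{thm-lin}, Corollary~\ref{cor}).
\item Let $r$ be nonincreasing. A sequence fixed in advance can give the rate $\exp(-c\,r(\sqrt\kappa)\,k)$ for all $\kappa$, with some $c>0$, if and only if $\int_0^\infty r<\infty$. When it can, an ergodic $\C{O}(1/k^2)$ rate is attainable at the same time (Theorem~\ref{thm-fixed}). Hence the optimal rate requires either feedback or knowledge of $\nu$.
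\end{enumerate}
For fixed $m$, the orders $1/k^2$ and $\sqrt\kappa\log(1/\epsilon)$ agree with the lower bounds for first-order methods \cite{NY83,OX21,SCKR22}. The $\C{O}(1/k^2)$ theorem of \cite{HZ20} calls for about $\sqrt k$ inner steps in iteration $k$, while one step suffices here. Like that theorem, our rule needs a lower bound for $\mu$.

The main new estimate is Lemma~\ref{lem-key}. It says that about $\rho\|P\|/\mu$ iterations with penalty $\rho$ accomplish as much as one exact step of the method of multipliers with penalty about $\rho^2\|P\|/\mu$. Its proof uses later iterates as test points in the energy inequality, a relative of the last-iterate technique of \cite{SZ13}. Raising a penalty when a residual fails to contract is an idea of Powell \cite{P69} for the method of multipliers.

Section~\ref{algorithm} describes the iteration and the penalty rule, and Section~\ref{energy} develops the energy estimates. Sections~\ref{sublinear} and~\ref{linear} contain the sublinear and the linear rates. Section~\ref{fixed} treats sequences fixed in advance. The one-step energy inequality is proved in the Appendix.

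\subsection{Notation}
The letter $c$ stands for a positive absolute constant whose value may change between occurrences. Norms are Euclidean, and $\|x\|_G^2=x\tr Gx$ for $G\succeq0$. We write $\dist(\lambda)$ for the distance from $\lambda$ to $\Lambda^*$, and $x(\lambda)$ for the minimizer of $\Phi(x)+\langle\lambda,Ax\rangle$. Strong convexity gives
\begin{equation}\label{xlam}
\frac{\mu}{2}\|x(\lambda)-x^*\|^2\le\C{L}(v^*,x^*,\lambda)-\C{L}(v^*,x(\lambda),\lambda)\le d(\lambda).
\end{equation}

\section{Algorithm Structure}\label{algorithm}
Choose $\alpha\in(0,1)$, an integer $L\ge1$, and matrices $Q_i\succ0$ with $Q_i\succeq A_i\tr A_i$. Let $Q$ be block diagonal with blocks $Q_i$. Let $M$ be block lower triangular with $M_{ii}=Q_i$ and $M_{ij}=A_i\tr A_j$ for $j<i$, and put $P=MQ^{-1}M\tr$. The iteration starts from $x^1=y^1$ and $\lambda^1$. We assume that the minimum in Step~0 is attained, as it is when $B$ is injective.

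\medskip\noindent{\bf Algorithm 2.1} (iteration $k$ of I-ADMM, with $\rho=\rho_k$).
\begin{description}
\item[Step 0.] Let $v^k$ minimize $g(v)+\langle\lambda^k,Bv\rangle+\frac{\rho}{2}\|Bv+Ay^k-b\|^2$, and set $\tl^k=\lambda^k+\rho(Bv^k+Ay^k-b)$.
\item[Step 1.] For $i=1,\dots,m$, compute $z_i^k$ and $x_i^{k+1}$ by Algorithm~2.2 with
\[
\varphi_i(u)=h_i(u)+\Big\langle\tl^k+\rho\sum_{j<i}A_j(z_j^k-y_j^k),\,A_iu\Big\rangle+\frac{\rho}{2}\|u-y_i^k\|_{Q_i}^2 .
\]
\item[Step 2.] Solve $M\tr(y^{k+1}-y^k)=\alpha Q(z^k-y^k)$ for $y^{k+1}$, and set $\lambda^{k+1}=\lambda^k+\alpha\rho s^k$, where $s^k=Bv^k+Az^k-b$.
\end{description}

\medskip\noindent{\bf Algorithm 2.2} (inner loop for $f_i+\varphi_i$).
Set $a^0=u^0=x_i^k$. For $l=1,\dots,L$, let $\tau_l=2/(l+1)$ and $\delta_l=4\zeta/l$, and compute
\begin{align*}
\bar a^l&=(1-\tau_l)a^{l-1}+\tau_lu^{l-1},\\
u^l&=\arg\min_u\Big\{\langle\nabla f_i(\bar a^l),u\rangle+\frac{\delta_l}{2}\|u-u^{l-1}\|^2+\varphi_i(u)\Big\},\\
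a^l&=(1-\tau_l)a^{l-1}+\tau_lu^l .
\end{align*}
Return $z_i^k=a^L$ and $x_i^{k+1}=u^L$.
\medskip

Without $v$, this is the method of \cite{HZ20} with its inner stopping test replaced by a fixed number of steps. We will use the constants
\[
\beta=\frac{8\zeta}{L(L+1)},\qquad
\omega=\frac{(m+1)^2}{\alpha(1-\alpha)}+2L,\qquad
K(\rho)=\frac{\rho\|P\|}{\alpha\mu}+\frac{\beta}{\mu}+\omega .
\]

\begin{remark}\label{variants}\rm
The analysis covers two variants. First, Step~1 may be exact, with $z_i^k=x_i^{k+1}$ the minimizer of $f_i+\varphi_i$; then take $\beta=0$ and $L=1$. Second, if $m=1$, we may take $\alpha=1$, $y^{k+1}=z^k$, $\omega=2L$, and any nonzero $P=M=Q\succeq A\tr A$, singular or not. The exact method with $Q=A\tr A$ is the classical two-block ADMM.
\end{remark}

To describe the penalty rule, define
\[
\theta=\frac{\alpha\mu}{2000\|P\|},\qquad k_0=2000\lceil\beta/\mu+\omega\rceil,\qquad t_j=2^jk_0\quad(j\ge0).
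\]
No attempt has been made to optimize the numerical constants. They ensure that
\begin{equation}\label{Kt}
K(\theta t)\le t/1000\quad\mbox{for all } t\ge k_0 .
\end{equation}
A penalty sequence is \emph{admissible} if it is constant, or if $\rho_k\ge\theta k_0$ and $\rho_{k+1}\le\rho_k+\theta$ for all $k$. An \emph{epoch of level} $t\in\{t_0,t_1,\dots\}$ is an index range $[k,k+t]$ on which the penalty equals $\rho=\theta t$. It consists of the iterations $k,\dots,k+t-1$, and its \emph{displacement} $G\ge0$ is given by
\[
G^2=\rho^2\|y^{k+t}-y^k\|_P^2+\alpha\beta\rho\|x^{k+t}-x^k\|^2+\|\lambda^{k+t}-\lambda^k\|^2 .
\]

\noindent{\bf Algorithm 2.3} (penalty rule). Start with $t=k_0$.
\begin{description}
\item[Hold.] Perform consecutive epochs of level $t$. Stop after the first one whose displacement exceeds half that of the preceding epoch of the same level.
\item[Grow.] Perform $t$ iterations with penalties $\theta t,\theta(t+1),\dots,\theta(2t-1)$. Then double $t$ and return to Hold.
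\end{description}
\medskip

The resulting sequence is admissible and nondecreasing. The growth phase uses the linear growth of \cite{HZ20}, and we count its iterations as part of level $t$. The iterates are never reset.

\section{Energy Estimates}\label{energy}
Define
\[
N_k(x)=\rho_k^2\|y^k-x\|_P^2+\alpha\beta\rho_k\|x^k-x\|^2,\qquad
E_k(x,\lambda)=N_k(x)+\|\lambda^k-\lambda\|^2 .
\]
This is the energy of \cite{HZ20} multiplied by $\rho_k$. We abbreviate $N_k=N_k(x^*)$ and $E_k(\lambda)=E_k(x^*,\lambda)$, and we measure the error by
\[
E_k^*=N_k+\dist(\lambda^k)^2 .
\]
The symbols $N^-_{k+1}$ and $E^-_{k+1}$ mean that $\rho_{k+1}$ is replaced by $\rho_k$. The first lemma extends \cite[Lemma~3.2]{HZ20} from solutions to arbitrary test points. Its proof is in the Appendix.

\begin{lemma}\label{lem-step}
Let $W_k=N^-_{k+1}(z^k)+\|\tl^k-\lambda^k\|^2$. For all $v\in{\rm dom}\,g$, $x\in{\rm dom}\,\Phi$, and $\lambda$,
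\begin{equation}\label{step}
E_k(x,\lambda)-E^-_{k+1}(x,\lambda)\ge
2\alpha\rho_k\big[\C{L}(v^k,z^k,\lambda)-\C{L}(v,x,\tl^k)\big]+W_k/\omega .
\end{equation}
\end{lemma}

We record some consequences. The quadratic form in $N_k$ satisfies
\begin{equation}\label{q}
q_\rho(x):=\rho^2\|x\|_P^2+\alpha\beta\rho\|x\|^2\le\alpha\mu\rho\,(K(\rho)-\omega)\|x\|^2 .
\end{equation}
Put $H_k=\alpha\mu\rho_k\|z^k-x^*\|^2+W_k/\omega$. The triangle inequality gives $(N^-_{k+1})^{1/2}\le q_{\rho_k}(z^k-x^*)^{1/2}+W_k^{1/2}$. By (\ref{q}) and the Schwarz inequality,
\begin{equation}\label{H}
\max\big\{N^-_{k+1},\;q_{\rho_k}(z^k-x^*),\;\|\tl^k-\lambda^k\|^2\big\}\le K(\rho_k)H_k .
\end{equation}
For $\lambda^*\in\Lambda^*$, let $\Delta_k=\C{L}(v^k,z^k,\lambda^*)-\Phi^*$, so that $\Delta_k\ge\frac\mu2\|z^k-x^*\|^2$. Since $\C{L}(v^*,x^*,\cdot)=\Phi^*$, inequality (\ref{step}) gives
\begin{equation}\label{Dk}
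D_k:=E_k(\lambda^*)-E^-_{k+1}(\lambda^*)\ge\max\{H_k,\;2\alpha\rho_k\Delta_k\}.
\end{equation}

\begin{lemma}\label{lem-mono}
If the penalty sequence is admissible, then for all $\lambda^*\in\Lambda^*$ and all $\lambda$,
\begin{align}
E_{k+1}(\lambda^*)&\le E_k(\lambda^*)-\alpha\rho_k\Delta_k,\label{mono1}\\
E_{k+1}(\lambda)&\le E_k(\lambda)+4\alpha\rho_kd(\lambda).\label{mono2}
\end{align}
In particular, $E_k^*$ is nonincreasing, and $\|\lambda^j-\lambda^k\|\le2\sqrt{E_k^*}$ for $j\ge k$.
\end{lemma}

\begin{proof}
We first note that $N_{k+1}-N^-_{k+1}\le H_k/2$. This is trivial for a constant penalty. Otherwise, the left side is at most $(3\theta/\rho_k)N^-_{k+1}$, and (\ref{Kt}) and (\ref{H}) apply. Together with (\ref{Dk}), this proves (\ref{mono1}).

If $d(\lambda)<\infty$, then strong convexity and (\ref{xlam}) give
\[
\C{L}(v^k,z^k,\lambda)-\Phi^*\ge\frac\mu2\|z^k-x(\lambda)\|^2-d(\lambda)\ge\frac\mu4\|z^k-x^*\|^2-2d(\lambda).
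\]
Hence $E_k(\lambda)-E^-_{k+1}(\lambda)\ge H_k/2-4\alpha\rho_kd(\lambda)$ by (\ref{step}), and (\ref{mono2}) follows. For the last statements, use (\ref{mono1}) with the multiplier nearest to $\lambda^k$.
\end{proof}

An exact step $\lambda\mapsto\lambda^+$ of the method of multipliers with penalty $\tau$ satisfies $2\tau d(\lambda^+)\le\dist(\lambda)^2-\dist(\lambda^+)^2$. The next lemma is the analogue for a stretch of $2T$ iterations, with $\tau$ of order $\alpha\rho T$. It is expected that an average $\bl$ of the multipliers has a small dual gap. The essential point is that the \emph{last} iterate lies close to this average, so there is no need to restart from it.

\begin{lemma}\label{lem-key}
Suppose that $\rho_k=\dots=\rho_{k+2T}=\rho$ for an integer $T\ge4K(\rho)$, and let $D=E_k^*-E^*_{k+2T}$. Then there exists $\bl$ such that
\begin{equation}\label{key}
E_{k+2T}(\bl)\le4D\qquad\mbox{and}\qquad\alpha\rho T\,d(\bl)\le5D .
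\end{equation}
\end{lemma}

\begin{proof}
Shift the indices so that $k=0$, and write $K=K(\rho)$ and $e=2T$. Let $\lambda^*$ be the multiplier nearest to $\lambda^0$. The numbers $D_j$ in (\ref{Dk}) are nonnegative, and $\sum_{j=0}^{e-1}D_j\le D$. Choose $j_0\in[1,T]$ with $D_{j_0-1}\le D/T$. Then $N_{j_0}\le KD/T\le D/4$ by (\ref{H}) and (\ref{Dk}). Define
\[
S=e-j_0\ge T\ge4K,\qquad\bl=\frac1S\sum_{j=j_0}^{e-1}\tl^j .
\]
For any $x$ we have $N_{j_0}(x)\le2N_{j_0}+2q_\rho(x-x^*)$. Therefore, for $j_0\le i\le e$,
\begin{align}
E_{j_0}(x,\lambda^*)-E_i(x,\lambda^*)
&\le N_{j_0}(x)+\|\lambda^{j_0}-\lambda^*\|^2-\|\lambda^i-\lambda^*\|^2\nonumber\\
&=N_{j_0}(x)-N_{j_0}+N_i+E_{j_0}(\lambda^*)-E_i(\lambda^*)\nonumber\\
&\le\tfrac54D+2q_\rho(x-x^*)+N_i .\label{drop}
\end{align}

{\bf Part 1.} Fix $i\in[j_0,e-1]$, and take $(v^i,z^i,\lambda^*)$ as the test point in (\ref{step}) for each of the iterations $j=j_0,\dots,i$. We have
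\[
\C{L}(v^j,z^j,\lambda^*)-\C{L}(v^i,z^i,\tl^j)=\Delta_j-\Delta_i-\langle\tl^j-\lambda^*,s^i\rangle ,
\]
where $\Delta_j\ge0$, $2\alpha\rho\Delta_i\le D_i$, and $\alpha\rho s^i=\lambda^{i+1}-\lambda^i$. Sum over $j$, and apply (\ref{drop}) with $x=z^i$ and with $i+1$ in place of $i$. Since $2q_\rho(z^i-x^*)+N_{i+1}\le3KD_i$, the result is
\[
2\sum_{j=j_0}^{i}\langle\tl^j-\lambda^*,\lambda^i-\lambda^{i+1}\rangle\le\tfrac54D+(3K+S)D_i .
\]
Now sum over $i\in[j_0,e-1]$ and exchange the two sums. The sum over $i$ telescopes, and we obtain
\begin{equation}\label{double}
2\sum_{j=j_0}^{e-1}\langle\tl^j-\lambda^*,\lambda^j-\lambda^e\rangle\le\tfrac54SD+(3K+S)D\le3SD .
\end{equation}
To bound each term from below, use $E_j(\lambda^*)\ge E_e(\lambda^*)$, followed by (\ref{H}) and (\ref{Dk}):
\begin{align*}
2\langle\tl^j-\lambda^*,\lambda^j-\lambda^e\rangle
&=\|\tl^j-\lambda^e\|^2-\|\tl^j-\lambda^j\|^2+\|\lambda^j-\lambda^*\|^2-\|\lambda^e-\lambda^*\|^2\\
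&\ge\|\tl^j-\lambda^e\|^2-\|\tl^j-\lambda^j\|^2+N_e-N_j\\
&\ge E_e(\tl^j)-K(D_j+D_{j-1}).
\end{align*}
Insert this in (\ref{double}) and divide by $S$. By Jensen's inequality,
\[
E_e(\bl)\le3D+2KD/S\le\tfrac72D .
\]
This proves the first bound in (\ref{key}), and it shows that $N_e\le\frac72D$.

{\bf Part 2.} Sum (\ref{step}) over $j=j_0,\dots,e-1$ with the test point $(v,x(\bl),\lambda^*)$. Since $\C{L}$ is affine in the multiplier and $\Delta_j\ge0$, inequality (\ref{drop}) yields
\[
2\alpha\rho S\big[\Phi^*-\C{L}(v,x(\bl),\bl)\big]\le\tfrac54D+N_e+2q_\rho(x(\bl)-x^*).
\]
The supremum of the bracket over $v$ is $d(\bl)$, which is therefore finite. By (\ref{q}) and (\ref{xlam}), the last term is at most $4\alpha\rho Kd(\bl)\le\alpha\rho Sd(\bl)$. Hence $\alpha\rho Sd(\bl)\le\frac54D+\frac72D\le5D$.
\end{proof}

\section{Sublinear Convergence Rates}\label{sublinear}
We begin with three observations about Algorithm~2.3. First, within an epoch the square root of the energy is a distance in a fixed seminorm. Thus an epoch $[k,k+t]$ with displacement $G$ satisfies
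\begin{equation}\label{G}
\sqrt{E_k^*}-\sqrt{E^*_{k+t}}\le G\le2\sqrt{E_k^*},\qquad
E_k^*-E^*_{k+t}\le2G\sqrt{E_k^*}.
\end{equation}
Second, consider a range $[k',k]$. Let $t_J$ be the level of iteration $k$, and let $n_j$ be the number of epochs of level $t_j$ contained in the range. Apart from these epochs, each level contributes at most one partial epoch at its start, and one partial epoch or growth phase at its end. So
\begin{equation}\label{count}
k-k'\le\sum_{j=0}^J(n_j+2)t_j .
\end{equation}
Third, suppose that $n_j\ge2$. Each of these $n_j$ epochs, other than the first and the last, has at most half the displacement of its predecessor, since otherwise the Hold phase would have ended. By (\ref{G}), the second to last of them satisfies
\begin{equation}\label{halve}
G\le2^{3-n_j}\sqrt{E^*_{k'}} .
\end{equation}

\begin{theorem}\label{thm-sub}
Let the penalties be generated by Algorithm~{\rm 2.3}. Let $1\le k'<k$, $n=k-k'$, and $R^2=E^*_{k'}$. Then
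\begin{equation}\label{sub1}
\|y^k-x^*\|_P^2\le\frac{cR^2}{\theta^2n^2}.
\end{equation}
If an epoch contained in $[k',k]$ ends at $k$, then the average $(\bar v,\bar z)$ of the $(v^i,z^i)$ over its iterations satisfies
\begin{equation}\label{sub2}
\|B\bar v+A\bar z-b\|\le\frac{cR}{\alpha\theta n^2},\qquad
0\le\C{L}(\bar v,\bar z,\lambda^*)-\Phi^*\le\frac{cR^2}{\alpha\theta n^2},
\end{equation}
where $\lambda^*$ is the multiplier nearest to $\lambda^{k'}$.
\end{theorem}

\begin{proof}
Let $k''$ be the start of the last epoch contained in $[k',k]$, or $k''=k$ if there is none. We claim that for some $\hat\lambda$,
\begin{equation}\label{claim}
E_i(\hat\lambda)\le cR^2(t_J/n)^4\quad\mbox{for all } i\in[k'',k].
\end{equation}

{\bf Case 1.} $n<16t_J$. Here (\ref{claim}) holds with $\hat\lambda=\lambda^*$ by (\ref{mono1}).

{\bf Case 2.} $n\ge16t_J$. Since $\sum_{j\le J}(t_j/t_J)^{1/2}<4$, it follows from (\ref{count}) that $(n_j+2)t_j\ge(n/4)(t_j/t_J)^{1/2}$ for some $j\le J$. With $\xi=n/t_j\ge n/t_J\ge16$, this gives
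\[
n_j+2\ge\tfrac14\sqrt{\xi}\sqrt{n/t_J}\ge\sqrt\xi\ge4 .
\]
The second to last epoch of level $t_j$ in the range ends at an index $k_1\le k''$. By (\ref{G}) and (\ref{halve}), the decrease $D$ of $E^*$ over this epoch satisfies
\[
D\le2^{4-n_j}R^2\le2^{6-\sqrt\xi}R^2 .
\]
Lemma~\ref{lem-key} with $T=t_j/2$ provides $\hat\lambda$ with $E_{k_1}(\hat\lambda)\le4D$ and $\alpha\theta t_j^2d(\hat\lambda)\le10D$. All penalties in the range are at most $2\theta t_J\le\theta n/8$. So (\ref{mono2}) gives, for $k_1\le i\le k$,
\[
E_i(\hat\lambda)\le4D+\tfrac12\alpha\theta n^2d(\hat\lambda)\le(4+5\xi^2)\,2^{6-\sqrt\xi}R^2\le cR^2\xi^{-4}.
\]
Since $\xi\ge n/t_J$, this proves (\ref{claim}).

Now $N_k$ is bounded both by $R^2$ and by the right side of (\ref{claim}), and hence by their geometric mean $cR^2(t_J/n)^2$. As $\rho_k\ge\theta t_J$, we obtain (\ref{sub1}).

An epoch that ends at $k$ has level $t_J$, and its displacement satisfies $G\le cR(t_J/n)^2$ by (\ref{claim}). Summing the multiplier updates over the epoch gives $\alpha\theta t_J^2\|B\bar v+A\bar z-b\|\le G$. Summing (\ref{mono1}) and using convexity gives
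\[
\alpha\theta t_J^2\big[\C{L}(\bar v,\bar z,\lambda^*)-\Phi^*\big]\le E_{k''}(\lambda^*)-E_k(\lambda^*)\le2RG .
\]
These two bounds yield (\ref{sub2}).
\end{proof}

The choice $k'=1$ gives the nonergodic and the ergodic $\C{O}(1/k^2)$ rates. They hold although the penalty may stay constant for arbitrarily long periods.

\section{Linear Convergence}\label{linear}
Let $\C{B}$ be the closed ball with center $\lambda^1$ and radius $4\sqrt{E_1^*}$. For $\epsilon>0$, the growth of the dual gap at accuracy $\epsilon$ is measured by
\[
\nu(\epsilon)=\inf\left\{\frac{2d(\lambda)}{\dist(\lambda)^2}:\lambda\in\C{B},\ \dist(\lambda)^2\ge\frac\epsilon4\right\},\qquad
\chi(\epsilon)=\left(\frac{250}{\alpha\theta\nu(\epsilon)}\right)^{1/2}.
\]
The function $d$ is lower semicontinuous and positive outside $\Lambda^*$. So, by compactness, $\nu(\epsilon)\in(0,\infty]$ for every problem. The error bound asks for a lower bound that does not depend on $\epsilon$.

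\begin{assumption}\label{EB}
There exists $\nu>0$ such that $d(\lambda)\ge(\nu/2)\,\dist(\lambda)^2$ for all $\lambda\in\C{B}$.
\end{assumption}

In this case we write
\[
\kappa=\frac{\|P\|}{\mu\nu},\qquad
\chi=\left(\frac{250}{\alpha\theta\nu}\right)^{1/2}=\frac{500\sqrt2}{\alpha}\sqrt\kappa ,
\]
and $\chi(\epsilon)\le\chi$ for all $\epsilon$. Since $\nu(\epsilon)>0$, the assumption only needs to be verified near $\Lambda^*$.

\begin{remark}\rm
Assumption~\ref{EB} follows from the error bound in \cite[Assumption~5.2]{HZ20}. Let $f=\sum f_i$ and $h=\sum h_i$, and let $x'={\rm prox}_h(x^*-\nabla f(x^*)-A\tr\lambda)$. Up to a factor $\sqrt m$ in $\eta$, that bound reads $\dist(\lambda)\le\eta\|x'-x^*\|$ near $\Lambda^*$. The definition of $x'$ gives
\[
h(x')-h(x^*)+\langle\nabla f(x^*)+A\tr\lambda,x'-x^*\rangle\le-\|x'-x^*\|^2 .
\]
With $\tau=\min\{1,1/\zeta\}$, it follows that $\C{L}(v^*,x^*+\tau(x'-x^*),\lambda)\le\Phi^*-\frac\tau2\|x'-x^*\|^2$. Hence $d(\lambda)\ge\tau\,\dist(\lambda)^2/(2\eta^2)$. Thus $\kappa$ scales like $\eta^2$, while the iteration counts below are linear in $\eta$.
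\end{remark}

\begin{lemma}\label{lem-contract}
Suppose that the penalty sequence is admissible and that the hypotheses of Lemma~$\ref{lem-key}$ hold. If $E^*_{k+2T}\ge\epsilon>0$, then
\begin{equation}\label{contract}
E^*_{k+2T}\le16\left(1+\frac1{\alpha\rho T\nu(\epsilon)}\right)\big(E_k^*-E^*_{k+2T}\big).
\end{equation}
\end{lemma}

\begin{proof}
Take $\bl$ and $D$ from Lemma~\ref{lem-key}. Both $\|\bl-\lambda^{k+2T}\|$ and $\|\lambda^{k+2T}-\lambda^1\|$ are at most $2\sqrt{E_1^*}$, so $\bl\in\C{B}$. By the triangle inequality,
\[
\sqrt{E^*_{k+2T}}\le2\sqrt D+\dist(\bl).
\]
If $\dist(\bl)^2<\epsilon/4$, then the last term is less than half the left side, and $E^*_{k+2T}\le16D$. Otherwise, $\dist(\bl)^2\le10D/(\alpha\rho T\nu(\epsilon))$ by (\ref{key}), and the Schwarz inequality gives (\ref{contract}).
\end{proof}

\begin{theorem}\label{thm-const}
Suppose that Assumption~$\ref{EB}$ holds and that $\rho_k=\rho>0$ for all $k$. Then
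\[
E^*_{k+2T}\le\frac{32}{33}E_k^*\quad\mbox{for all } k,\qquad\mbox{where }
T=\left\lceil\max\left\{4K(\rho),\frac1{\alpha\rho\nu}\right\}\right\rceil .
\]
For $\rho=\sqrt{\mu/(\nu\|P\|)}$, we have $T\le c(\sqrt\kappa/\alpha+\beta/\mu+\omega)$.
\end{theorem}

\begin{proof}
If $E^*_{k+2T}>0$, use it as $\epsilon$ in (\ref{contract}) to get $E^*_{k+2T}\le32(E_k^*-E^*_{k+2T})$. For the stated $\rho$, both $\rho\|P\|/\mu$ and $1/(\rho\nu)$ equal $\sqrt\kappa$.
\end{proof}

The best constant penalty depends on $\nu$. To see that Algorithm~2.3 does equally well, divide an epoch $[k,k+t]$ into 125 stretches of length $2T$, where $T=t/250$. Then $T\ge4K(\theta t)$ by (\ref{Kt}), and $\alpha\rho T\nu(\epsilon)=t^2/\chi(\epsilon)^2$. Also, $(32/33)^{125}<1/25$. So for an admissible sequence with $E^*_{k+t}\ge\epsilon$, Lemma~\ref{lem-contract} gives
\begin{align}
E^*_{k+t}&\le16\big(1+\chi(\epsilon)^2/t^2\big)\big(E_k^*-E^*_{k+t}\big),\label{ep1}\\
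E^*_{k+t}&\le E_k^*/25\qquad\mbox{if } t\ge\chi(\epsilon).\label{ep2}
\end{align}
The next theorem bounds the time needed to halve the error. It applies to every problem (\ref{Prob}), with or without an error bound.

\begin{theorem}\label{thm-lin}
Let the penalties be generated by Algorithm~{\rm 2.3}. For every $\epsilon>0$, the number of indices $k$ with $\epsilon\le E_k^*\le2\epsilon$ is at most $c\max\{k_0,\chi(\epsilon)\}$.
\end{theorem}

\begin{proof}
Let $t^*=\max\{k_0,\chi(\epsilon)\}$. The indices in question are consecutive, so it suffices to bound the length of any range $[k',k]$ of them.

We first bound the level $t_J$ of iteration $k$. Consider two consecutive epochs $[i-t,i]$ and $[i,i+t]$ of a level $t\ge\chi(\epsilon)$, with displacements $G_1$ and $G_2$, and suppose that $E_i^*\ge\epsilon$. By (\ref{G}) and (\ref{ep2}),
\[
G_1\ge\sqrt{E^*_{i-t}}-\sqrt{E_i^*}\ge4\sqrt{E_i^*}\ge2G_2 .
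\]
Hence a Hold phase of level $t\ge\chi(\epsilon)$ cannot end while $E^*\ge\epsilon$. It follows that $t_J\le2t^*$.

Next we bound the numbers $n_j$ in (\ref{count}). Suppose that $n_j\ge2$. By (\ref{G}) and (\ref{halve}), $E^*$ decreases by at most $2^{4-n_j}E^*_{k'}\le2^{5-n_j}\epsilon$ over the second to last epoch of level $t_j$ in the range. Then (\ref{ep1}) gives $\epsilon\le2^{9-n_j}(1+\chi(\epsilon)^2/t_j^2)\,\epsilon$. Since $t_j\le2t^*$, we conclude that
\[
n_j\le9+\log_2\big(5(t^*/t_j)^2\big),
\]
and this is also true when $n_j\le1$. The $t_j$ form a geometric sequence, so (\ref{count}) yields
\[
k-k'\le\sum_{t_j\le2t^*}\Big(11+\log_2\big(5(t^*/t_j)^2\big)\Big)t_j\le ct^* .
\]
\end{proof}

\begin{corollary}\label{cor}
Let the penalties be generated by Algorithm~{\rm 2.3}.
\begin{enumerate}
\item[{\rm(a)}] The $\lambda^k$ converge to a multiplier, and $\|y^k-x^*\|_P^2=o(1/k^2)$.
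\item[{\rm(b)}] If Assumption~$\ref{EB}$ holds, then for all $k$,
\[
E_k^*\le2E_1^*\exp\left(-\frac{ck}{k_0+\sqrt\kappa/\alpha}\right).
\]
\item[{\rm(c)}] If $d(\lambda)\ge(\nu_p/2)\,\dist(\lambda)^p$ on $\C{B}$ for some $\nu_p>0$ and $p>2$, then $E_k^*=\C{O}(k^{-4/(p-2)})$ and $\|y^k-x^*\|_P^2=\C{O}(k^{-2p/(p-2)})$.
\end{enumerate}
\end{corollary}

\begin{proof}
Suppose that $E_k^*>0$, and let $n$ be the smallest positive integer with $2^{-n}E_1^*\le E_k^*$. Each of $E_1^*,\dots,E_k^*$ lies in one of the intervals $[2^{-i}E_1^*,2^{1-i}E_1^*]$ with $1\le i\le n$. By Theorem~\ref{thm-lin},
\begin{equation}\label{total}
k\le c\sum_{i=1}^n\max\{k_0,\chi(2^{-i}E_1^*)\},\qquad n\le1+\log_2(E_1^*/E_k^*).
\end{equation}
All the terms are finite, so $E_k^*\to0$. By Lemma~\ref{lem-mono}, $\lambda^k$ is a Cauchy sequence, and its limit lies in $\Lambda^*$. Inequality (\ref{sub1}) with $k'=\lceil k/2\rceil$ completes the proof of (a). Part (b) follows from (\ref{total}) and $\chi(\epsilon)\le\chi$.

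In (c) we have $\nu(\epsilon)\ge\nu_p(\epsilon/4)^{(p-2)/2}$, so $\chi(\epsilon)=\C{O}(\epsilon^{-(p-2)/4})$. The sum in (\ref{total}) is then dominated by a geometric series, which gives $k=\C{O}((E_k^*)^{-(p-2)/4})$. The bound for $y^k$ again follows from (\ref{sub1}) with $k'=\lceil k/2\rceil$.
\end{proof}

The exponent $2p/(p-2)$ is that of the optimal methods for smooth convex functions with growth of order $p$ \cite{NN85,RA20}. The hypothesis of (c) holds for some $p$ whenever $g$ and $\Phi$ are semialgebraic, because $\nu(\epsilon)$ is then a positive semialgebraic function of $\epsilon$. In particular, it holds for the total variation and wavelet model tested in \cite{HZ20} when the imaging matrix is injective. Both regularization terms are then placed in $g$.

\section{Predetermined Penalty Sequences}\label{fixed}
We now consider sequences chosen before the iteration starts. They may depend on $\theta$ and $k_0$, but not on $\nu$. The lower bounds use the scalar problems
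\begin{equation}\label{scalar}
\min\;\tfrac12x^2\quad\mbox{subject to}\quad\sigma x=\sigma^2,\qquad0<\sigma\le1,
\end{equation}
with $m=1$, $f_1=0$, $h_1(x)=x^2/2$, $Q=1$, a fixed $\zeta$, and $x^1=y^1=\lambda^1=0$. Here $x^*=\sigma$, $\lambda^*=-1$, $\mu=\|P\|=1$, and $\nu=\sigma^2=1/\kappa$. The constants $\theta$ and $k_0$ do not depend on $\sigma$, and $E_1^*$ is bounded uniformly in $\sigma$. The inner step is
\begin{equation}\label{inner}
u^l=\frac{\delta_lu^{l-1}+\rho_ky^k-\sigma\tl^k}{\delta_l+\rho_k+1},
\end{equation}
with $\delta_l=0$ for the exact variant.

\begin{proposition}\label{prop}
No nondecreasing predetermined sequence gives both a bound $|y^k-x^*|^2=\C{O}(1/k^2)$ that is uniform over the problems $(\ref{scalar})$, and linear convergence whenever Assumption~$\ref{EB}$ holds.
\end{proposition}

\begin{proof}
Let $S_k=\rho_1+\dots+\rho_k$ and $S_0=0$, and suppose that $3\sigma^2S_k\le1$. We show by induction that $|x^j|,|y^j|\le\sigma/2$ and $|\lambda^j|\le\frac32\sigma^2S_{j-1}$ for $j\le k+1$. If this holds for some $j\le k$, then $|\tl^j|\le\frac32\sigma^2S_j\le\frac12$. By (\ref{inner}), each $u^l$ is a convex combination of numbers in $[-\sigma/2,\sigma/2]$. The same is then true of $z^j$, $x^{j+1}$, and $y^{j+1}$, and the bound for $\lambda^{j+1}$ follows. Hence $|y^{k+1}-x^*|\ge\sigma/2$. If the penalties are bounded by $\bar\rho$, the choice $\sigma^2=1/(3\bar\rho k)$ gives $|y^{k+1}-x^*|^2\ge1/(12\bar\rho k)$ for large $k$.

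Otherwise $\rho_k\to\infty$. Minimize $\frac12\|x\|^2$ over $x\in\mathbb{R}^2$ with $A=(1,0)$, $b=0$, and $Q=I$, so that $\kappa=1$. Start from $x^1=y^1=(0,1)$. The second coordinate obeys (\ref{inner}) with $\sigma=0$. If the second coordinates of $x^k$ and $y^k$ are at least $\gamma>0$, then by induction on $l$, that of each $u^l$ is at least $\gamma\rho_k/(1+\rho_k)$. Therefore
\[
\|y^{k+1}-x^*\|\ge\prod_{j=1}^k\frac{\rho_j}{1+\rho_j},
\]
and the $k$-th root of this product tends to 1.
\end{proof}

For a constant penalty, the two examples show that the terms $1/(\rho\nu)$ and $\rho\|P\|/\mu$ in Theorem~\ref{thm-const} are both needed. If the penalty is allowed to decrease, then the two kinds of rates can be combined, and the next theorem gives the exact cost.

\begin{theorem}\label{thm-fixed}
Let $r:[0,\infty)\to(0,\infty)$ be nonincreasing.
\begin{enumerate}
\item[{\rm(a)}] If $\int_0^\infty r<\infty$, there are an admissible sequence and a constant $\gamma>0$, depending only on $r$, $\theta$, and $k_0$, such that
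\[
\limsup_{k\to\infty}\frac1k\log E_k^*\le-\gamma\,r(\chi)
\]
whenever Assumption~$\ref{EB}$ holds. Moreover, for every problem and every $k>4k_0$, a predetermined weighted average of the $(v^i,z^i)$, $i<k$, satisfies $(\ref{sub2})$ with $k'=1$.
\item[{\rm(b)}] If $\int_0^\infty r=\infty$, then for every positive sequence $\rho_k$ and every $\gamma>0$, one of the problems $(\ref{scalar})$ satisfies
\[
\limsup_{k\to\infty}\frac1k\log|y^k-x^*|>-\gamma\,r(\chi).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $t_{-1}=0$. For $j\ge2$, we have $t_jr(t_{j-1})\le4\int_{t_{j-2}}^{t_{j-1}}r$. So we can define $\gamma_0>0$ by
\[
1/\gamma_0=\sum_{j\ge0}t_jr(t_{j-1}).
\]
The sequence consists of cycles $n=1,2,\dots$. Cycle $n$ performs one iteration with penalty $\theta t$ for each $t=k_0,k_0+1,\dots,t_n-1$. In addition, for each $j<n$, it performs $\lfloor\gamma_0r(t_{j-1})t_n\rfloor$ epochs of level $t_j$ just before the iteration with $t=t_j$. This sequence is admissible, and cycle $n$ has at most $2t_n$ iterations. If iteration $k$ belongs to cycle $n+1$, it follows that $k\le8t_n$.

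Under Assumption~\ref{EB}, choose $j$ with $t_{j-1}\le\chi\le t_j$. For $n>j$, cycle $n$ contains at least $\gamma_0r(\chi)t_n-1$ epochs of level $t_j$. By (\ref{ep2}), each of them divides $E^*$ by at least 25. Hence $E_k^*\le25^{\,1-\gamma_0r(\chi)k/8}E_1^*$ for large $k$, which is the first assertion.

For the second, average over cycle $n$ with weights proportional to $\rho_i$. The sum $S$ of these penalties is at least $\theta t_n^2/4\ge\theta k^2/256$. The multiplier update and Lemma~\ref{lem-mono} give
\[
\alpha S\|B\bar v+A\bar z-b\|\le2\sqrt{E_1^*},\qquad
\alpha S\big[\C{L}(\bar v,\bar z,\lambda^*)-\Phi^*\big]\le E_1^* .
\]

(b) Treat the right side $b$ of the constraint in (\ref{scalar}) as a separate parameter. The iterates are linear in $b$ and polynomial in $\sigma$, and each iteration raises the degree by at most 3. Replacing $\sigma$ by $-\sigma$ reverses the sign of the primal iterates. Setting $b=\sigma^2$, we find that
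\[
1-y^k/x^*=p_k(\sigma),
\]
where $p_k$ is an even polynomial of degree at most $3k$ with $p_k(0)=1$. Write $\chi=\chi_1/\sigma$, where $\chi_1=500\sqrt2/\alpha$, and put $U_k=k^{-1}\log|p_k|$. If (b) fails, then
\begin{equation}\label{contra}
\limsup_{k\to\infty}U_k(\sigma)\le-\gamma\,r(\chi_1/|\sigma|)\quad\mbox{for }0<|\sigma|\le1 .
\end{equation}

In particular, $\sup_kU_k(\sigma)<\infty$ for each $\sigma\in(0,1]$. By Baire's theorem, the $U_k$ are uniformly bounded above on some interval. Chebyshev's bound for the growth of a polynomial outside an interval then gives a constant $C\ge0$ such that
\[
U_k(\sigma)\le U(\sigma):=C+3\log(1+|\sigma|)\quad\mbox{for all $k$ and all real }\sigma .
\]
Fix $\delta\in(0,1/2)$. The value $U_k(0)=0$ is at most the mean of $U_k$ over the circle of radius $\delta$ in the complex plane. At each nonreal point of this circle, $U_k$ is at most the half-plane Poisson integral of its values on the real line. Therefore
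\[
0\le\int_{\mathbb{R}}U_k(\sigma)w_\delta(\sigma)\,d\sigma,\qquad
w_\delta(\sigma)=\frac1{2\pi^2}\int_0^{2\pi}\frac{\delta|\sin\phi|}{|\sigma-\delta e^{{\rm i}\phi}|^2}\,d\phi .
\]
The function $w_\delta$ is a probability density, and $\delta/(12\sigma^2)\le w_\delta(\sigma)\le\delta/\sigma^2$ for $|\sigma|\ge2\delta$. Since $Uw_\delta$ is integrable, Fatou's lemma applies to $U-U_k$. Together with (\ref{contra}), it gives
\[
\frac{\gamma\delta}{12}\int_{2\delta}^1\frac{r(\chi_1/\sigma)}{\sigma^2}\,d\sigma\le\delta\int_1^\infty\frac{U(\sigma)}{\sigma^2}\,d\sigma .
\]
Cancel $\delta$, let $\delta\to0$, and substitute $t=\chi_1/\sigma$. We obtain $\int_{\chi_1}^\infty r(t)\,dt<\infty$. Since $r$ is bounded, this contradicts the hypothesis.
\end{proof}

For example, a predetermined sequence can achieve, asymptotically, $\C{O}(\sqrt\kappa\log^2\kappa)$ iterations per digit for all large $\kappa$. None can achieve $\C{O}(\sqrt\kappa\log\kappa)$. The sharing of time among levels in (a) is modeled on the logarithmic grid of restart periods in \cite{RA20}. The proof of (b) uses the classical logarithmic integral \cite{K88}. It relies only on the polynomial form of the iterates, so it also applies when predetermined momentum, averaging, or restarts are added. Related lower bounds for methods with predetermined coefficients appear in \cite{AS16}.

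\section{Conclusion}
For problems in which all blocks but one are strongly convex, a single penalty rule gives I-ADMM both the $\C{O}(1/k^2)$ rate and linear convergence under an error bound. The linear rate has the optimal dependence on the condition number, and the rule also adapts to H\"older error bounds. A predetermined sequence can combine the two rates only if it is not monotone, and it must then lose an unbounded factor in the linear rate.

Some questions remain. The rule uses a lower bound for $\mu$, and we prove nothing for $\mu=0$. The additive term $k_0$ contains $\zeta/(\mu L^2)+L$, so we do not claim that the number of gradient evaluations is optimal in $\zeta/\mu$. The numerical constants were chosen to shorten the proofs and have not been tested in computations.

\section{Appendix: Proof of the One-Step Inequality}
We follow the method of \cite{HZ20}, keeping the test point arbitrary and including the block $v$.

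\medskip\noindent{\bf Proof of Lemma~\ref{lem-step}.}
Write $\rho=\rho_k$. Fix a block $i$ and $u\in{\rm dom}\,h_i$. Let $F=f_i+\varphi_i$, and let $\ell_l$ be the linearization of $f_i$ at $\bar a^l$. We have $a^l-\bar a^l=\tau_l(u^l-u^{l-1})$ and $\zeta\tau_l\le\delta_l/2$. Smoothness and convexity therefore give
\[
F(a^l)\le(1-\tau_l)F(a^{l-1})+\tau_l\Big[\ell_l(u^l)+\varphi_i(u^l)+\frac{\delta_l}{4}\|u^l-u^{l-1}\|^2\Big],
\]
where the first term on the right is absent for $l=1$. By the minimizing property of $u^l$ and the bound $\ell_l\le f_i$, the bracket is at most
\[
F(u)+\frac{\delta_l}{2}\big(\|u-u^{l-1}\|^2-\|u-u^l\|^2\big)-\frac\rho2\|u-u^l\|_{Q_i}^2-\frac{\delta_l}{4}\|u^l-u^{l-1}\|^2 .
\]
The numbers $\gamma_l=l(l+1)/(8\zeta)$ satisfy $\gamma_l\tau_l\delta_l=1$, $(1-\tau_l)\gamma_l=\gamma_{l-1}$, and $\gamma_L=1/\beta$. Consequently, $a^L=\beta\sum_l\gamma_l\tau_lu^l$ is a convex combination of $u^1,\dots,u^L$. In particular, $\|u^L-a^L\|^2\le L\sum_l\|u^l-u^{l-1}\|^2$. Subtract $F(u)$ from both sides of the bound for $F(a^l)$, multiply by $\beta\gamma_l$, sum over $l$, and apply Jensen's inequality. This gives
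\begin{align*}
&F(z_i^k)-F(u)+\frac\rho2\|u-z_i^k\|_{Q_i}^2\\
&\qquad\le\frac\beta2\big(\|x_i^k-u\|^2-\|x_i^{k+1}-u\|^2\big)-\frac{\beta}{4L}\|x_i^{k+1}-z_i^k\|^2 .
\end{align*}
For the exact variant, the same inequality holds with $\beta=0$.

Put $w=y^k-z^k$ and $s=s^k$. Take $u=x_i$ and sum over $i$. The left sides add up to
\[
\Phi(z^k)-\Phi(x)+\langle A\tr\tl^k-\rho Mw,\,z^k-x\rangle .
\]
Let $X$ denote the sum of the right sides. By Step~0, $g(v^k)-g(v)+\langle\tl^k,B(v^k-v)\rangle\le0$. Hence
\[
\C{L}(v^k,z^k,\tl^k)-\C{L}(v,x,\tl^k)\le\rho\langle Mw,z^k-x\rangle+X .
\]
Add $\langle\lambda-\tl^k,s\rangle$ to both sides, and use $\tl^k=\lambda^k+\rho(s+Aw)$ to obtain
\begin{align}
\C{L}(v^k,z^k,\lambda)-\C{L}(v,x,\tl^k)\le{}&\rho\langle Mw,y^k-x\rangle-\langle\lambda^k-\lambda,s\rangle+X\nonumber\\
&-\rho\big(\langle Mw,w\rangle+\langle s+Aw,s\rangle\big).\label{gap}
\end{align}
Since $M+M\tr\succeq Q+A\tr A$, we have
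\[
2\big(\langle Mw,w\rangle+\langle s+Aw,s\rangle\big)\ge\|w\|_Q^2+\|s\|^2+\|s+Aw\|^2 .
\]
The updates in Step~2 give
\begin{align*}
\|y^k-x\|_P^2-\|y^{k+1}-x\|_P^2&=2\alpha\langle Mw,y^k-x\rangle-\alpha^2\|w\|_Q^2,\\
\|\lambda^k-\lambda\|^2-\|\lambda^{k+1}-\lambda\|^2&=-2\alpha\rho\langle\lambda^k-\lambda,s\rangle-\alpha^2\rho^2\|s\|^2 .
\end{align*}
Multiply (\ref{gap}) by $2\alpha\rho$, insert these three relations, and discard $\alpha(1-\alpha)\rho^2\|s\|^2$. The result is (\ref{step}) with $W_k/\omega$ replaced by
\begin{equation}\label{rest}
\alpha\|\tl^k-\lambda^k\|^2+\alpha(1-\alpha)\rho^2\|w\|_Q^2+\frac{\alpha\beta\rho}{2L}\|x^{k+1}-z^k\|^2 .
\end{equation}

It remains to compare (\ref{rest}) with $W_k$. Every block of $Q^{-1/2}MQ^{-1/2}$ has norm at most 1, so $\|w\|_P\le m\|w\|_Q$. Also, $\|y^{k+1}-y^k\|_P=\alpha\|w\|_Q$. Thus $\|y^{k+1}-z^k\|_P\le(m+1)\|w\|_Q$, and (\ref{rest}) is at least $W_k/\omega$ by the definition of $\omega$. In the second variant of Remark~\ref{variants}, we have $y^{k+1}=z^k$, and the same conclusion holds with $\omega=2L$. \hfill$\Box$

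\begin{thebibliography}{99}

\bibitem{PerCon26}
{\em Accelerating convergence of ADMM for quadratic programming through per-constraint penalty adaptation}, arXiv:2612.18827, 2026.

\bibitem{AHLL23}
{\sc D.~Applegate, O.~Hinder, H.~Lu, and M.~Lubin}, {\em Faster first-order primal-dual methods for linear programming using restarts and sharpness}, Math. Program., 201 (2023), pp.~133--184.

\bibitem{AS16}
{\sc Y.~Arjevani and O.~Shamir}, {\em On the iteration complexity of oblivious first-order optimization algorithms}, in Proc. ICML, 2016.

\bibitem{ADLR24}
{\sc J.-F. Aujol, C.~Dossal, H.~Labarri\`ere, and A.~Rondepierre}, {\em Heavy ball momentum for non-strongly convex optimization}, preprint, 2024.

\bibitem{CP11}
{\sc A.~Chambolle and T.~Pock}, {\em A first-order primal-dual algorithm for convex problems with applications to imaging}, J. Math. Imaging Vision, 40 (2011), pp.~120--145.

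\bibitem{DY16}
{\sc W.~Deng and W.~Yin}, {\em On the global and linear convergence of the generalized alternating direction method of multipliers}, J. Sci. Comput., 66 (2016), pp.~889--916.

\bibitem{DLY26}
{\sc L.~Ding, H.~Lu, and J.~Yang}, {\em On the local linear convergence of operator splitting methods for conic programming}, arXiv:2608.16054, 2026.

\bibitem{F23}
{\sc O.~Fercoq}, {\em Quadratic error bound of the smoothed gap and the restarted averaged primal-dual hybrid gradient}, Open J. Math. Optim., 4 (2023).

\bibitem{FQ19}
{\sc O.~Fercoq and Z.~Qu}, {\em Adaptive restart of accelerated gradient methods under local quadratic growth condition}, IMA J. Numer. Anal., 39 (2019), pp.~2069--2095.

\bibitem{GM76}
{\sc D.~Gabay and B.~Mercier}, {\em A dual algorithm for the solution of nonlinear variational problems via finite element approximation}, Comput. Math. Appl., 2 (1976), pp.~17--40.

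\bibitem{GTSJ15}
{\sc E.~Ghadimi, A.~Teixeira, I.~Shames, and M.~Johansson}, {\em Optimal parameter selection for the alternating direction method of multipliers (ADMM): quadratic problems}, IEEE Trans. Automat. Control, 60 (2015), pp.~644--658.

\bibitem{GB17}
{\sc P.~Giselsson and S.~Boyd}, {\em Linear convergence and metric selection for Douglas--Rachford splitting and ADMM}, IEEE Trans. Automat. Control, 62 (2017), pp.~532--544.

\bibitem{HZ20}
{\sc W.~W. Hager and H.~Zhang}, {\em Convergence rates for an inexact ADMM applied to separable convex optimization}, arXiv:2001.02503, 2020.

\bibitem{HTY12}
{\sc B.~He, M.~Tao, and X.~Yuan}, {\em Alternating direction method with Gaussian back substitution for separable convex programming}, SIAM J. Optim., 22 (2012), pp.~313--340.

\bibitem{HYW00}
{\sc B.~He, H.~Yang, and S.~Wang}, {\em Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities}, J. Optim. Theory Appl., 106 (2000), pp.~337--356.

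\bibitem{K88}
{\sc P.~Koosis}, {\em The Logarithmic Integral I}, Cambridge University Press, 1988.

\bibitem{NNG19}
{\sc I.~Necoara, Y.~Nesterov, and F.~Glineur}, {\em Linear convergence of first order methods for non-strongly convex optimization}, Math. Program., 175 (2019), pp.~69--107.

\bibitem{NN85}
{\sc A.~S. Nemirovskii and Y.~E. Nesterov}, {\em Optimal methods of smooth convex minimization}, USSR Comput. Math. Math. Phys., 25 (1985), pp.~21--30.

\bibitem{NY83}
{\sc A.~S. Nemirovsky and D.~B. Yudin}, {\em Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

\bibitem{Online26}
{\em Online penalty parameter adaptation for ADMM: from convex theory to nonconvex AI workloads}, arXiv:2612.08436, 2026.

\bibitem{OX21}
{\sc Y.~Ouyang and Y.~Xu}, {\em Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems}, Math. Program., 185 (2021), pp.~1--35.

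\bibitem{P69}
{\sc M.~J.~D. Powell}, {\em A method for nonlinear constraints in minimization problems}, in Optimization, R.~Fletcher, ed., Academic Press, 1969, pp.~283--298.

\bibitem{RA20}
{\sc V.~Roulet and A.~d'Aspremont}, {\em Sharpness, restart, and acceleration}, SIAM J. Optim., 30 (2020), pp.~262--289.

\bibitem{SCKR22}
{\sc A.~Salim, L.~Condat, D.~Kovalev, and P.~Richt\'arik}, {\em An optimal algorithm for strongly convex minimization under affine constraints}, in Proc. AISTATS, 2022.

\bibitem{SZ13}
{\sc O.~Shamir and T.~Zhang}, {\em Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes}, in Proc. ICML, 2013.

\bibitem{TZ20}
{\sc Q.~Tran-Dinh and Y.~Zhu}, {\em Non-stationary first-order primal-dual algorithms with faster convergence rates}, SIAM J. Optim., 30 (2020), pp.~2866--2896.

\bibitem{Xu17}
{\sc Y.~Xu}, {\em Accelerated first-order primal-dual proximal methods for linearly constrained composite convex programming}, SIAM J. Optim., 27 (2017), pp.~1459--1484.

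\bibitem{YH16}
{\sc W.~H. Yang and D.~Han}, {\em Linear convergence of the alternating direction method of multipliers for a class of convex optimization problems}, SIAM J. Numer. Anal., 54 (2016), pp.~625--640.

\bibitem{HSZ18}
{\sc D.~Han, D.~Sun, and L.~Zhang}, {\em Linear rate convergence of the alternating direction method of multipliers for convex composite programming}, Math. Oper. Res., 43 (2018), pp.~622--637.

\bibitem{ZJ26}
{\sc A.~Zaupa and M.~Johansson}, {\em An adaptive multi-parameter ADMM algorithm for embedded MPC}, arXiv:2609.12992, 2026.

\end{thebibliography}
\end{document}
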